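# Minimax stochastic programs with integer recourse: universality and the limits of finite supports

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study two-stage stochastic programs with mixed-integer recourse in which the expected cost is maximized over all distributions on a polytope that satisfy given polynomial moment conditions. We assume rational data, complete recourse with deterministic costs, and a Slater-type condition on the moments. The usual solution approach confines the distributions to finitely many scenarios. We prove that this approach converges whenever the first-stage set is a polytope. With a random technology matrix, however, a fixed accuracy can require doubly exponentially many scenarios, no matter how they are chosen, and doubly exponentially many always suffice. If in addition the first-stage polyhedron is unbounded, no algorithm can approximate the optimal value. Both negative results need only one random variable with known mean. With a fixed technology matrix, the optimal value is always computable and the error is linear in the mesh size.

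We also determine which objective functions arise, after auxiliary variables are minimized out of a bounded first stage. They are all bounded, lower semicontinuous semialgebraic functions. With a fixed technology matrix, they are exactly those that are also Lipschitz on the cells of a polyhedral partition. Exact solution is hard for the existential theory of the reals even when all constraints and moment conditions are linear.

*Keywords:* Stochastic Programming; Minimax Criterion; Integer Recourse; Stability; Computability.

## 1 Introduction

A planner who must act before some data are revealed seldom knows their distribution. Typically only a range and a few moments are available. The minimax approach, which goes back to Žáčková [26], judges each decision by the least favourable distribution compatible with this knowledge. Here we consider it for two-stage models with integer variables in the second stage. Let $\Xi\subseteq\mathbb R^N$ be a polytope, let $g=(g_1,\dots,g_L)$ be a vector of polynomials, and let $\mathcal A$ consist of all Borel probability measures on $\Xi$ with

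$$\int g_i\,d\mu\le 0\quad(1\le i\le L'),\qquad \int g_i\,d\mu=0\quad(L'<i\le L). \tag{1.1}$$

Given a polyhedron $X\subseteq\mathbb R^{n_1}$, the problem is

$$MMP(\mathcal A)\qquad \varphi(\mathcal A):=\inf_{x\in X}\Big\{f(x):=cx+\sup_{\mu\in\mathcal A}\int\Phi(x,\xi)\,\mu(d\xi)\Big\}, \tag{1.2}$$

where

$$\Phi(x,\xi):=v\big(h(\xi)+T(\xi)x\big),\qquad v(t):=\min\{qy\mid Wy\ge t,\ y\in\mathbb Z_+^{n_2}\times\mathbb R_+^{n_3}\}. \tag{1.3}$$

The right-hand side $h$ and the technology matrix $T$ depend affinely on $\xi$.

For $\Xi'\subseteq\Xi$, let $\mathcal A(\Xi')$ be the set of measures in $\mathcal A$ that are supported on $\Xi'$. If $\Xi'$ is a finite set of scenarios, linear programming duality turns $MMP(\mathcal A(\Xi'))$ into a mixed-integer linear program, whose value is a lower bound on $\varphi(\mathcal A)$. Riis and Andersen [20] built solution procedures on this restriction, adapting the algorithm of Ahmed, Tawarmalani and Sahinidis [2] in the integer case.

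The stability theorem that supports their restriction requires the expected cost to be jointly continuous in $(x,\mu)$ at every $\mu\in\mathcal A$. With integer recourse, such continuity is available for measures with suitable densities (Schultz [21]). It fails in general at discrete measures, which $\mathcal A$ always contains. Their analysis therefore leaves three questions open in the integer case. Does the restriction to finite supports converge? How many scenarios does it need? What kind of optimization problem is (1.2) without the restriction?

Later work has addressed parts of these questions. Decomposition methods for finite supports were developed by Bansal, Huang and Mehrotra [3]. Discretizations of moment classes were analysed for continuous integrands by Xu, Liu and Sun [25] and by Liu, Pichler and Xu [14], and for univariate indicator functions by Dienstbier et al. [10]. Scenarios may also be generated adaptively, as in Mehrotra and Papp [17] and Zeng and Zhao [27].

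For continuous supports, the structure of the problem is understood mainly in the case of simple integer recourse. Xie and Ahmed [24] gave a mixed-integer conic quadratic formulation under mean and support information, and van Beesten, Romeijnders and Morton [5] identified classes of distributions that give convex models. The formulation in [24] already shows that a mean condition can create nonlinearity, and it is the closest precursor of our Section 4. For bounded two-stage robust problems with discrete recourse, Poss et al. [19] prove membership in $\Sigma_3^p$ when the first-stage decisions or the uncertain parameters are discrete. In (1.2) both are continuous.

Our constructions use several classical ideas: the modelling of disjunctions by integer variables (Jeroslow and Lowe [13]), Khachiyan's repeated squaring (see [18]), the reduction from Hilbert's tenth problem (Jeroslow [12]), and uniformization by resolution of singularities (Hironaka [11], see also [6]).

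The rest of the paper answers the three questions, assuming rational data, complete recourse, dual feasibility and a Slater-type condition on (1.1). Section 2 proves convergence for bounded $X$, with a doubly exponential bound on the number of scenarios. Section 3 treats random technology matrices. There we show that doubly exponentially many scenarios can be necessary, that all bounded lower semicontinuous semialgebraic functions can be represented, and that the value cannot be approximated by any algorithm when $X$ is unbounded. Section 4 treats fixed technology matrices, as assumed for the integer algorithm of [20]. Slow convergence of values and uncomputability then disappear, but every Lipschitz semialgebraic function on a cube can still be represented. Section 5 concludes.

## 2 Stability

Throughout, $\|\cdot\|$ is the maximum norm. A set $\Xi'\subseteq\Xi$ is *$\delta$-dense* if every point of $\Xi$ lies within distance $\delta$ of it. A set is *semialgebraic* (*semilinear*) if it is a finite Boolean combination of polynomial (linear) inequalities with rational coefficients. A function is called so if its graph is. We put $\varphi(\emptyset)=-\infty$.

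The first three of the following assumptions are in force in the whole paper.

**(A1)** $X$ is a non-empty polyhedron, $\Xi$ is a non-empty polytope, the $g_i$ have degree at most $d$, and all data are rational.

**(A2)** The program defining $v(t)$ is feasible for every $t$, and $\pi W\le q$ for some $\pi\ge0$.

**(A3)** There is a rational $r>0$ such that (1.1) remains solvable when its right-hand side is replaced by any $a\in\mathbb R^L$ with $\|a\|\le r$.

**(A4)** $X$ is bounded.

We write $\sigma$ for the binary encoding length of the data and $r$, with $d$ counted in unary. We begin with two standard facts, in the quantitative form needed below.

**Lemma 2.1.** *Assume (A1)–(A4). There are finitely many affine functions $\ell_{kj}$ with integer coefficients such that, for $(x,\xi)\in X\times\Xi$ and $s\in\mathbb R$,*

$$\Phi(x,\xi)\le s\iff \min_k\max_j\ \ell_{kj}\big(h(\xi)+T(\xi)x,\ s\big)\le0 .$$

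*Their number, their coefficients, the time needed to list them, and an integer bound $M\ge1$ on $|\Phi|$ are all at most $2^{\sigma^{O(1)}}$.*

*Proof.* For the right-hand sides $t$ in question, Cramer's rule bounds the vertices of $\{y\ge0\mid Wy\ge t\}$ by $2^{\sigma^{O(1)}}$. The recession cone has integral generators obeying such a bound, and these have non-negative cost by (A2).

Write a feasible $y$ as a convex combination of vertices plus a non-negative combination of at most $n_2+n_3$ generators. Replacing the coefficients of the generators by their fractional parts preserves feasibility and integrality and does not increase the cost. Thus the minimum in (1.3) is attained at a point of norm $2^{\sigma^{O(1)}}$.

Let $k$ run through the values of the integer variables within this bound. For each $k$, eliminate the continuous variables from $Wy\ge t$, $qy\le s$, $y\ge0$ by Farkas' lemma, using integral generators of the cone of multipliers. This gives the $\ell_{kj}$. □

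Let $\kappa\le2^{\sigma^{O(1)}}$ be a Lipschitz constant of $g$ on $\Xi$, and let

$$\Lambda:=\{\lambda\in\mathbb R^L\mid \|\lambda\|\le 4M/r,\ \lambda_i\ge0\text{ for }i\le L'\}.$$

The next lemma is the duality theorem for moment problems (cf. Shapiro [22]).

**Lemma 2.2.** *Assume (A1)–(A4). Let $\Xi'$ be either $\Xi$ or a finite $\delta$-dense subset with $\kappa\delta\le r/2$. Then $\mathcal A(\Xi')\neq\emptyset$, and for $x\in X$,*

$$\sup_{\mu\in\mathcal A(\Xi')}\int\Phi(x,\xi)\,\mu(d\xi)=\min_{\lambda\in\Lambda}\ \sup_{\xi\in\Xi'}\big\{\Phi(x,\xi)-\lambda g(\xi)\big\}.$$

*Proof.* Suppose that $\lambda_i\ge0$ for $i\le L'$. By (A3) we have $\min_\Xi\lambda g\le-r\|\lambda\|_1$, and hence $\min_{\Xi'}\lambda g\le-\frac r2\|\lambda\|_1$. By separation, (1.1) is therefore solvable on $\Xi'$ for every right-hand side $a$ with $\|a\|\le r/2$.

Let $V(a)$ be the supremum of $\int\Phi(x,\xi)\mu(d\xi)$ over the measures on $\Xi'$ that satisfy (1.1) with right-hand side $a$. Then $V$ is concave, non-decreasing in $a_1,\dots,a_{L'}$, and bounded by $M$ in absolute value on its domain. Hence it has a supergradient $\lambda$ at $0$, and $\lambda\in\Lambda$. Point masses give

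$$\Phi(x,\xi)\le V(g(\xi))\le V(0)+\lambda g(\xi),\qquad \xi\in\Xi'.$$

This proves "$\ge$". The reverse inequality follows by integration. □

We use quantifier elimination in the following form [4, Theorem 14.16]. Consider a formula over the reals with at most two free variables and at most two quantifier blocks, of sizes $k_1,k_2\ge1$. Suppose it involves $s$ integer polynomials of degree at most $e\ge2$, with coefficients of at most $\tau$ bits. Then it is equivalent to a quantifier-free formula whose polynomials have degree $e^{O(k_1k_2)}$ and coefficients of $\tau e^{O(k_1k_2)}$ bits. These two bounds do not depend on $s$. The new formula can be computed in time polynomial in the length of the old one and in $(se)^{O(k_1k_2)}$.

**Theorem 2.1.** *There is an absolute constant $C$ such that the following holds under (A1)–(A4), with $D:=(d+2)^{C(n_1+L)N}$.*

*(a) The function $f$ is bounded, lower semicontinuous and semialgebraic on $X$. The value $\varphi(\mathcal A)$ is an algebraic number, computable in time $2^{\sigma^C}$.*

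*(b) Let $\Xi_\nu$ be finite and $\delta_\nu$-dense, with $\delta_\nu\to0$. Then $\varphi(\mathcal A(\Xi_\nu))\to\varphi(\mathcal A)$. Every accumulation point of optimal solutions of $MMP(\mathcal A(\Xi_\nu))$ is optimal for $MMP(\mathcal A)$.*

*(c) Let $0<\epsilon\le\frac12$ and $\delta\le(2^{-\sigma^C}\epsilon)^D$. Every finite $\delta$-dense set $\Xi'$ satisfies*

$$0\le\varphi(\mathcal A)-\varphi(\mathcal A(\Xi'))\le\epsilon .$$

*In particular, $(2^{\sigma^C}/\epsilon)^{2ND}$ scenarios suffice for accuracy $\epsilon$.*

*Proof.* Define the continuous function

$$\omega(x,\lambda,\theta):=\max_{\xi\in\Xi}\min_k\max_j\ \ell_{kj}\big(h(\xi)+T(\xi)x,\ \theta+\lambda g(\xi)\big).$$

By the two lemmas, $f(x)\le cx+\theta$ if and only if $\omega(x,\lambda,\theta)\le0$ for some $\lambda\in\Lambda$. Since $\Lambda$ is compact, the epigraph of $f$ is closed and semialgebraic. Boundedness follows from $|\Phi|\le M$.

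For $\eta\ge0$ put

$$\psi(\eta):=\min\{cx+\theta\mid x\in X,\ \lambda\in\Lambda,\ |\theta|\le M,\ \omega(x,\lambda,\theta)\le\eta\}.$$

Then $\psi$ is non-increasing and $\psi(0)=\varphi(\mathcal A)$. By compactness, $\psi(\eta)\to\psi(0)$ as $\eta\downarrow0$.

The set $G:=\{(\eta,z)\mid\eta\ge0,\ \psi(\eta)\le z\}$ is defined by a formula with quantifiers $\exists(x,\lambda,\theta)\,\forall\xi$ and polynomials of degree at most $d+2$. Hence $G$ has a quantifier-free description with degrees at most $D_0=(d+2)^{O((n_1+L)N)}$ and coefficients of $\sigma^{O(1)}D_0$ bits. This description is computable in time $2^{\sigma^{O(1)}}$. Setting $\eta=0$ proves (a).

Now let $\Xi'$ be finite and $\delta$-dense, with $\kappa\delta\le r/2$. The objective of the restricted problem is a supremum of lower semicontinuous functions, so it has a minimizer $x$. Lemma 2.2 provides $\lambda\in\Lambda$ and $|\theta|\le M$ such that

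$$cx+\theta=\varphi(\mathcal A(\Xi')),\qquad \Phi(x,\xi)\le\theta+\lambda g(\xi)\quad(\xi\in\Xi').$$

The polynomials in the definition of $\omega$ are Lipschitz in $\xi$ with a constant $K\le2^{\sigma^{O(1)}}$. Thus $\omega(x,\lambda,\theta)\le K\delta$, and

$$\psi(K\delta)\le\varphi(\mathcal A(\Xi'))\le\varphi(\mathcal A). \tag{2.1}$$

This gives convergence of the values. Any accumulation point of the triples $(x,\lambda,\theta)$ as $\delta\to0$ has $\omega\le0$ and $cx+\theta\le\varphi(\mathcal A)$, which proves (b).

For (c), choose the integer $b$ with $2^{-b}\le\epsilon<2^{1-b}$. The set of $\eta\ge0$ with $\psi(\eta)\ge\psi(0)-2^{-b}$ is an interval of positive length starting at $0$. It is defined by

$$\forall z\ \big[(\eta,z)\in G\ \Rightarrow\ (0,z+2^{-b})\in G\big].$$

Eliminate this quantifier too. If the interval is bounded, its right endpoint is a positive root of a non-zero integer polynomial with coefficients of $B=(\sigma^{O(1)}+b)D_0^{O(1)}$ bits. By Cauchy's bound, the endpoint is at least $2^{-B-1}$. For $C$ large enough, $K\delta$ lies in the interval and $\kappa\delta\le r/2$, so (2.1) applies. Finally, a maximal $\delta$-separated subset of $\Xi$ is $\delta$-dense and, for these $\delta$, has at most $\delta^{-2N}$ points. □

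*Remark 2.1.* The theorem does not assert that the restricted objectives converge uniformly in $x$. They need not, as the model of Theorem 3.1 shows.

## 3 Models with a Random Technology Matrix

We build second-stage programs from logical conditions. A *clause* is a disjunction of finitely many inequalities $\ell(x,\xi)\le0$. Each $\ell$ must have rational coefficients, be affine in $x$ and in $\xi$ separately, and be bounded above on $X\times\Xi$.

**Lemma 3.1.** *Given finitely many clauses, consider the function on $X\times\Xi$ that is $0$ when all of them hold and $1$ otherwise. It has the form (1.3), with pure integer recourse satisfying (A2). The technology matrix is fixed if the clauses contain no products of $x$ and $\xi$.*

*Proof.* Let clause $i$ consist of the inequalities $\ell_{ij}\le0$, scaled so that $\ell_{ij}\le1$ on $X\times\Xi$. Consider the following program in non-negative integers:

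$$\min\Big\{y_0\ \Big|\ y_0-y_{ij}\ge\ell_{ij}(x,\xi)-1\ \ \forall i,j,\quad y_0+\sum_jy_{ij}\ge1\ \ \forall i\Big\}. \tag{3.1}$$

The choice $y_0=1$, $y_{ij}=0$ is always feasible. A solution with $y_0=0$ exists exactly when every clause holds. Since $y_0$ has coefficient one in every row and the costs are non-negative, (A2) holds. □

Sums and positive rational multiples of second-stage value functions are again such functions. A rational constant can be added to $f$ by means of a first-stage variable fixed at one.

All models constructed in this section have pure integer recourse and a single random variable on $\Xi=[0,2]$, whose mean is required to equal one. We call them *scalar models*. They satisfy (A3). For a $\{0,1\}$-valued $\Phi$, call $x$ *safe* if $\Phi(x,\xi)=0$ for all $\xi\in\Xi$. The measure with equal masses at $\xi$ and $2-\xi$ belongs to $\mathcal A$. Therefore

$$\sup_{\mu\in\mathcal A}\int\Phi(x,\xi)\,\mu(d\xi)\quad\begin{cases}=0&\text{if $x$ is safe,}\\ \ge\frac12&\text{otherwise.}\end{cases} \tag{3.2}$$

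Safety can express multiplication. For $a,b,z\in[0,1]$, letting $\xi$ approach $a$ shows that

$$\big(\xi\ge a\ \text{ or }\ \xi b\le z\big)\ \text{ for all }\xi\in\Xi\iff ab\le z, \tag{3.3}$$

$$\big(\xi\le a\ \text{ or }\ \xi b\ge z\big)\ \text{ for all }\xi\in\Xi\iff ab\ge z. \tag{3.4}$$

By introducing a first-stage variable for each monomial, we can thus impose any rational polynomial equation on the unit cube as a condition for safety.

**Theorem 3.1.** *For every $n\ge1$ there is a scalar model satisfying (A1)–(A4), with $n+2$ first-stage variables, $2n+3$ second-stage variables and coefficients from a fixed finite set, such that every set $\Xi'$ of $S$ scenarios satisfies*

$$\varphi(\mathcal A)-\varphi(\mathcal A(\Xi'))\ge(S+1)^{-2^{-n}}.$$

*Hence accuracy $\epsilon$ requires at least $\epsilon^{-2^n}-1$ scenarios. If $\mathcal A(\Xi')\ne\emptyset$, every optimal solution of the restricted problem also has distance at least $(S+1)^{-2^{-n}}$ from the optimal solutions of $MMP(\mathcal A)$.*

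*Proof.* The first-stage variables are $x_0,\dots,x_n,s\in[0,1]$, and the first-stage cost is $-x_0$. The second-stage cost is four times the function of Lemma 3.1 for the clauses

$$\xi\ge x_i\ \text{ or }\ \xi x_i\le x_{i+1}\qquad(0\le i<n),$$

$$\xi\le s\ \text{ or }\ \xi\ge s+x_n .$$

At a safe point, the last clause forces $x_n=0$, while (3.3) gives $x_i^2\le x_{i+1}$. Thus $x_0=0$. The origin is safe, and by (3.2) every unsafe point has cost at least $-1+2$. Consequently $\varphi(\mathcal A)=0$, and all optimal solutions have $x_0=0$.

Given $S$ scenarios, one of the $S+1$ open intervals $(\frac j{S+1},\frac{j+1}{S+1})$, $0\le j\le S$, contains none of them. Let $s$ be its left endpoint, and put $x_i=(S+1)^{-2^{i-n}}$. Then every clause holds at every scenario, so

$$\varphi(\mathcal A(\Xi'))\le-(S+1)^{-2^{-n}}.$$

If $\mathcal A(\Xi')\neq\emptyset$, the restricted objective is at least $-x_0$. Its minimizers therefore have $x_0\ge(S+1)^{-2^{-n}}$. □

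*Remark 3.1.* The scenario set is arbitrary. The bound thus applies to grids, to sampling, and to every adaptive method whose lower bounds are values $\varphi(\mathcal A(\Xi'))$. With nine first-stage variables, accuracy $\frac12$ already requires $2^{128}-1$ scenarios. By Theorem 2.1(c), $\epsilon^{-2^{O(n)}}$ scenarios suffice for scalar models with $O(n)$ first-stage variables and size polynomial in $n$. The doubly exponential growth is therefore sharp. By Theorem 2.1(a), the problem itself can be solved in singly exponential time.

Next we determine the objective functions that can occur. A function $F:[0,1]^n\to\mathbb R$ is *represented* by a model satisfying (A1)–(A4) if the first-stage variables split as $x=(w,z)$, the set $X$ projects onto $[0,1]^n$, and

$$F(w)=\min\{f(w,z)\mid(w,z)\in X\}.$$

With finitely many rational scenarios, only semilinear functions arise in this way.

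**Lemma 3.2.** *Every compact semialgebraic set $E\subseteq\mathbb R^n$ is the projection of a compact set $Z=\{(w,u)\mid p(w,u)=0\}$, where $p$ is a rational polynomial.*

*Proof.* The finiteness theorem [8, Theorem 2.7.2], applied over the real algebraic numbers, shows that $E$ is a finite union of sets

$$E_i=\{w\mid p_{ij}(w,\gamma)\ge0,\ j=1,\dots,J\}.$$

Here the $p_{ij}$ are rational polynomials and $\gamma$ is a real algebraic number. Let $[a,b]$ be a rational interval in which $\gamma$ is the only zero of its minimal polynomial $m$. The equations

$$m(u_0)=0,\qquad (u_0-a)(b-u_0)=u_{J+1}^2,\qquad p_{ij}(w,u_0)=u_j^2\quad(1\le j\le J)$$

define a compact set projecting onto $E_i$. Take for $p$ the product over $i$ of the sums of the squared residuals. □

**Theorem 3.2.** *A function $F:[0,1]^n\to\mathbb R$ is represented by a model satisfying (A1)–(A4) if and only if it is bounded, lower semicontinuous and semialgebraic. In that case it is represented by a scalar model.*

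*Proof.* Necessity follows from Theorem 2.1(a), because partial minimization over a rational polytope preserves the three properties.

Conversely, we may assume $0\le F\le1$. The set $E=\{(w,t)\mid F(w)\le t\le1\}$ is compact and semialgebraic. Apply Lemma 3.2, and rescale the new variables so that $Z$ lies in the unit cube. By (3.3) and (3.4), there is a scalar model on a unit cube whose safe points project onto $Z$, and hence onto $E$. Give it first-stage cost $t$ and double its second-stage cost. The cheapest safe point over $w$ costs $F(w)$, and unsafe points cost at least $1$. □

We now drop (A4). A real number is *upper semicomputable* if the set of larger rationals is recursively enumerable. Some such numbers are not computable. We use the theorem of Davis, Putnam, Robinson and Matiyasevich [16]: every recursively enumerable set of tuples of positive integers is a projection of the set of positive integer zeros of an integer polynomial. In particular, the existence of such a zero is undecidable.

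**Theorem 3.3.** *Consider models satisfying (A1)–(A3), with $X$ possibly unbounded.*

*(a) No algorithm distinguishes $\varphi(\mathcal A)=0$ from $\varphi(\mathcal A)\ge\frac12$, even for scalar models with $c=0$ and $\Phi\in\{0,1\}$.*

*(b) The finite optimal values are exactly the upper semicomputable real numbers. Each of them occurs for a scalar model.*

*(c) There is a scalar model with $\varphi(\mathcal A)\ge\frac12$ and $\varphi(\mathcal A(\Xi'))\le0$ for every finite $\Xi'$.*

*Proof.* Let $k\in[1,\infty)$ and $u\in[0,1]$ be first-stage variables. The clause

$$\xi\le u\ \text{ or }\ \xi k\ge1 \tag{3.5}$$

is admissible, because $1-\xi k\le1$. It holds for all $\xi$ exactly when $uk\ge1$.

Append to (3.1) new variables $y',y'',y'''\in\mathbb Z_+$ and the rows

$$y_0+y'\ge k,\qquad y_0-y'\ge-k,$$

$$y_0-2y''\ge-\xi k,\qquad y_0+2y''+y'''\ge\xi k-1,\qquad y_0-y'''\ge u-\xi-1 .$$

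Assumption (A2) is preserved. With $y_0=1$, the rows are satisfied by $y'=\lfloor k\rfloor$, $y''=\lfloor\xi k/2\rfloor$ and $y'''=0$. Thus $\Phi$ remains $\{0,1\}$-valued.

With $y_0=0$, the first two rows are solvable exactly when $k$ is an integer. If $\xi\ge u$, the last three are solvable with $y'''=1$. If $\xi<u$, they force $y'''=0$ and are solvable exactly when $\xi k\in[0,1]+2\mathbb Z$. This holds for all $\xi\in[0,u)$ exactly when $uk\le1$. Together with (3.5), the new rows therefore impose the safety condition

$$k\in\{1,2,3,\dots\},\qquad u=1/k. \tag{3.6}$$

Given an integer polynomial $p(k_1,\dots,k_n)$ of degree $e$, impose (3.6) on $n$ pairs $(k_i,u_i)$. Using (3.3) and (3.4), also impose the polynomial equation

$$(u_1\cdots u_n)^e\,p(1/u_1,\dots,1/u_n)=0 .$$

The safe points then project onto the positive integer zeros of $p$. By (3.2), this proves (a).

For (b), let $\gamma$ be upper semicomputable. We may assume $0\le\gamma<1$. The pairs of positive integers with $\gamma<k_1/k_2\le1$ form a recursively enumerable set. Choose $p$ so that its positive integer zeros project onto this set. Add a variable $t\in[0,1]$ and the safety condition $tu_1=u_2$, which says that $t=k_1/k_2$. With first-stage cost $t$ and doubled second-stage cost, the infimum over safe points is $\gamma$, while unsafe points cost at least $1$.

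Conversely, every optimal value is the infimum, over integers $R$, of the values on $X\cap[-R,R]^{n_1}$. These can be computed by Theorem 2.1(a), so a finite infimum is upper semicomputable.

For (c), take $k\ge1$, $u,s\in[0,1]$ and $c=0$. Use only (3.5) and the clause "$\xi\le s$ or $\xi\ge s+u$". Safety would require both $u>0$ and $u=0$, so $\varphi(\mathcal A)\ge\frac12$. Given $S$ scenarios, choose $k=S+1$, $u=1/k$, and $s$ as in the proof of Theorem 3.1. Both clauses then hold at every scenario. □

*Remark 3.2.* The constructions use the moment condition only through (3.2). They therefore apply equally to two-stage robust optimization over the interval $[0,2]$, which is the case $L=0$.

## 4 Models with a Fixed Technology Matrix

In this section we add the following assumption.

**(A5)** $T(\xi)=T$ does not depend on $\xi$.

The second-stage constraints are now jointly linear in $x$, $\xi$ and $y$. For bounded $X$, the function $\Phi$ is semilinear by Lemma 2.1. Call a function *piecewise Lipschitz* if its domain can be partitioned into finitely many relatively open rational polyhedra on each of which it is Lipschitz.

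**Lemma 4.1.** *Let $P$ be a rational polytope in variables $(w,z)$, and let $\Theta$ be a bounded semilinear function on $P\times\Xi$. For any non-empty bounded $\Lambda\subseteq\mathbb R^L$, the function*

$$F(w):=\inf_{z:\,(w,z)\in P}\ \inf_{\lambda\in\Lambda}\ \sup_{\xi\in\Xi}\big\{\Theta(w,z,\xi)-\lambda g(\xi)\big\}$$

*is piecewise Lipschitz on the projection of $P$.*

*Proof.* Repeated Fourier–Motzkin elimination gives a cylindrical decomposition of $P\times\Xi$, in the coordinate order $(w,z,\xi)$, such that $\Theta$ is affine on every cell. At each level, a cell is either the graph of a rational affine function over a cell of the preceding level, or the open band between two such graphs.

Let $w$ and $w'$ lie in the same cell. To a point $(w,z,\xi)$ we assign a point $(w',z',\xi')$ in the same cell, one coordinate at a time. On a graph the new coordinate is determined. In a band we keep the relative position between the two boundaries.

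The map $z\mapsto z'$ is a bijection between the fibres of $P$ and does not depend on $\xi$. For each $z$, the map $\xi\mapsto\xi'$ is a bijection of $\Xi$. Since the boundaries are affine, induction on the coordinates shows that every point moves by at most a constant times $\|w-w'\|$. Hence $\Theta-\lambda g$ changes by at most a constant times $\|w-w'\|$, uniformly in $(z,\lambda,\xi)$. The same is then true of $F$. □

We first show that the slow convergence and the uncomputability of Section 3 cannot occur under (A5). We use the proximity theorems for mixed-integer programs [7, 9]. They provide a constant $\beta$ with two properties. If $y$ is optimal for $v(t)$, then some optimal solution for $v(t')$ lies within $\beta(\|t-t'\|+1)$ of $y$. Moreover, $v$ differs from its linear relaxation by at most $\beta$.

**Theorem 4.1.** *Assume (A1)–(A3) and (A5), with $X$ possibly unbounded. It is decidable whether $\varphi(\mathcal A)$ is finite. If so, it is attained, algebraic, and computable from the data. Moreover, there are constants $K,\delta_0>0$, depending on the model, such that*

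$$0\le\varphi(\mathcal A)-\varphi(\mathcal A(\Xi'))\le K\delta$$

*for every finite $\delta$-dense set $\Xi'$ with $\delta\le\delta_0$.*

*Proof.* Suppose first that $X$ is bounded. By Theorem 2.1(a), only the error bound needs proof. Apply Lemma 4.1 with $w=\delta\in[0,1]$, $z=x$, the set $\Lambda$ of Section 2, and

$$\Theta(\delta,x,\xi):=cx+\min\{\Phi(x,\xi')\mid\xi'\in\Xi,\ \|\xi'-\xi\|\le\delta\}.$$

The resulting function $F$ is Lipschitz on some interval $(0,\delta_0]$, and $F\le F(0)=\varphi(\mathcal A)$. It is also lower semicontinuous, because $\Theta(\cdot,\cdot,\xi)$ is and $X\times\Lambda$ is compact. Hence $F(\delta)\ge\varphi(\mathcal A)-O(\delta)$.

For every $\xi\in\Xi$ there is a scenario $\xi'$ within distance $\delta$, and then

$$\Theta(\delta,x,\xi)-\lambda g(\xi)\le cx+\Phi(x,\xi')-\lambda g(\xi')+\|\lambda\|_1\kappa\delta .$$

For small $\delta$, Lemma 2.2 gives $F(\delta)\le\varphi(\mathcal A(\Xi'))+O(\delta)$. This proves the error bound.

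Now let $X$ be unbounded. By proximity, $f(x)$ differs by a bounded amount from $cx+\min\{qy\mid Wy\ge Tx,\ y\ge0\}$. Finiteness of $\varphi(\mathcal A)$ can thus be tested by linear programming. Assume that it is finite, and scale the rows so that $W$ and $T$ are integral.

For $k\in\mathbb Z^{n_1}$, choose an optimal solution $y^k$ for $v(Tk)$ whose continuous part is a basic solution. All denominators of the $y^k$ divide a fixed integer $\Delta$. By proximity, there is a constant $\rho$ such that for $u\in[0,1]^{n_1}$ and $\xi\in\Xi$,

$$\Phi(k+u,\xi)-v(Tk)=\min\left\{qe\ \middle|\ \begin{array}{l}e\in\mathbb Z^{n_2}\times\mathbb R^{n_3},\quad \|e\|\le\rho,\quad e\ge-y^k,\\ We\ge h(\xi)+Tu-(Wy^k-Tk)\end{array}\right\}.$$

The components of $y^k$ and $Wy^k-Tk$ are non-negative multiples of $1/\Delta$, and sufficiently large components give redundant constraints. Hence only finitely many functions of $(u,\xi)$ occur here as $k$ varies. For the same reason, only finitely many sets $U_k:=\{u\in[0,1]^{n_1}\mid k+u\in X\}$ occur.

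Group the vectors $k$ with $U_k\ne\emptyset$ into finitely many classes, according to this function and this set. For these vectors, the numbers $ck+v(Tk)$ are bounded below and have a common denominator. Each class therefore contains a minimizer $k^*$. Replacing $k+u\in X$ by $k^*+u\in X$ does not increase the total cost for any $\xi$. Thus, for some integer $R$,

$$\forall x\in X\ \ \exists x'\in X\cap[-R,R]^{n_1}\ \ \forall\xi\in\Xi:\quad cx'+\Phi(x',\xi)\le cx+\Phi(x,\xi). \tag{4.1}$$

For each $R$, (4.1) is a sentence in the first-order theory of the reals with addition, order and a predicate for the integers. This theory is decidable (Weispfenning [23]), so $R$ can be found by trial. By (4.1), replacing $X$ by $X\cap[-R,R]^{n_1}$ changes neither $\varphi(\mathcal A)$ nor any $\varphi(\mathcal A(\Xi'))$. This reduces the claims to the bounded case. □

Under (A4) and (A5), the objective is semilinear if there are no moment conditions. Bounds on the means change this completely. A *mean model* is a model satisfying (A1)–(A5) with pure integer recourse, $\Xi=[0,2]^N$, and the moment conditions $\int\xi_j\,d\mu\le1$ for $j=1,\dots,N$.

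**Lemma 4.2.** *For rational polynomials $p_1,\dots,p_I$ in $n$ variables, there is a mean model with $X=[0,1]^n$ and $c=0$ such that $f-\max_ip_i$ is a rational constant. For quadratic polynomials, the model and the constant can be computed in polynomial time.*

*Proof.* We first realize the value of a matrix game. Let $A(x)$ have $N$ columns and rows $a_i(x)$. Suppose that its entries are rational affine functions with values in $[0,\frac12]$ on $X$. With $\lambda$ and $\pi$ ranging over probability vectors, put

$$\operatorname{val}(x):=\max_\lambda\min_i\,a_i(x)\lambda=\min_\pi\max_j\,(\pi A(x))_j .$$

Write $\mathbf 1$ for the all-ones vector, and read $>$ componentwise. For $s=0,1$, let $\Phi_s(x,\xi)$ be $1$ if $\xi>a_i(x)+s\mathbf 1$ for some $i$, and $0$ otherwise. By Lemma 3.1, $\Phi=\Phi_0+\Phi_1$ defines a mean model. We claim that

$$f(x)=2-\operatorname{val}(x). \tag{4.2}$$

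Let $\lambda$ be an optimal strategy. If $\Phi(x,\xi)$ equals $1$ or $2$, then $\lambda\xi>\operatorname{val}(x)+\Phi(x,\xi)-1$. Since $\lambda\xi\ge0$ and $\operatorname{val}(x)\le1$, in all cases

$$\Phi(x,\xi)\le\lambda\xi+1-\operatorname{val}(x).$$

Integration gives "$\le$" in (4.2).

Conversely, let $0<\eta<\frac12$. Draw a row $i$ from an optimal strategy $\pi$, and draw $s\in\{0,1\}$ with mean $1-\operatorname{val}(x)-\eta$. The vector $\xi=a_i(x)+(s+\eta)\mathbf 1$ lies in $\Xi$, and its components have means at most one. Also $\Phi(x,\xi)\ge1+s$. Letting $\eta\downarrow0$ proves (4.2).

Next let $b_i(x,\zeta)$ be finitely many functions with rational coefficients that are affine in each argument. Let $\Sigma$ be a simplex with rational vertices $\zeta^1,\dots,\zeta^N$. Choose a positive integer $B\ge|b_i(x,\zeta^j)|$ for all $i,j$ and $x\in X$, and put

$$a_{ij}(x)=\frac{B-b_i(x,\zeta^j)}{4B}.$$

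After the second-stage cost is multiplied by $4B$, (4.2) becomes

$$f(x)=7B+\min_{\zeta\in\Sigma}\max_i\,b_i(x,\zeta). \tag{4.3}$$

Finally, let $e\ge1$ bound the degrees of the $p_i$. Give $\zeta$ one coordinate $\zeta_\alpha$ for each monomial $x^\alpha$ of degree $1,\dots,e$, and put $\zeta_0=1$. Let $\Sigma$ contain the unit cube. For each $\alpha\ne0$, fix a factorization $x^\alpha=x_jx^{\alpha'}$, and put $\rho_\alpha(x,\zeta)=\zeta_\alpha-x_j\zeta_{\alpha'}$. Induction on the degree gives

$$|\zeta_\alpha-x^\alpha|\le e\,\|\rho(x,\zeta)\|,\qquad x\in[0,1]^n .$$

Let $\tilde p_i(\zeta)$ be the affine function obtained from $p_i$ by replacing each $x^\alpha$ by $\zeta_\alpha$. Let $K$ be at least $e$ times the largest sum of absolute values of the coefficients of a $p_i$. Then

$$\min_{\zeta\in\Sigma}\Big\{\max_i\tilde p_i(\zeta)+K\|\rho(x,\zeta)\|\Big\}=\max_ip_i(x).$$

The expression in braces is the maximum of the functions $\tilde p_i\pm K\rho_\alpha$, so (4.3) applies. For $e=2$, all steps take polynomial time. □

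In Section 3, any violation of a polynomial equation caused a jump in cost. By Lemma 4.1, this is not possible in general under (A5). We therefore need equations for which a finite multiple of the residual is an exact penalty.

We obtain them from Hironaka's theorem [11]. For every irreducible variety $V$ over $\mathbb Q$, it gives a smooth variety $Y$ over $\mathbb Q$ and a projective morphism $Y\to V$ that is an isomorphism over a dense open subset of $V$.

**Lemma 4.3.** *Let $E\subseteq[0,1]^n$ be non-empty, compact and semialgebraic. There are finitely many polynomial maps $p_l(w,u)$ with rational coefficients, an integer $m$ and a constant $K$ such that*

*(i) for each $w\in E$, there are $l$ and $u\in[0,1]^m$ with $p_l(w,u)=0$;*

*(ii) $\operatorname{dist}(w,E)\le K\|p_l(w,u)\|$ for all $l$ and all $(w,u)\in[0,1]^{n+m}$.*

*Proof.* By Lemma 3.2, $E$ is the projection of the compact set $Z$ of real points of an affine variety over $\mathbb Q$. Apply Hironaka's theorem to each irreducible component. The real points of the dense open subset lift to real points of $Y$. The complement has smaller dimension, and we repeat the procedure on it. We obtain finitely many smooth varieties over $\mathbb Q$, each closed in a product of the ambient affine space with a projective space. Together, their real points project onto $Z$.

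Every real point of projective space has coordinates in $[-1,1]$ in some standard affine chart. For each variety and each chart, let $p_l$ list generators of the ideal of the variety in that chart. All real zeros of $p_l$ project into $E$, and every point of $E$ lifts to a zero of some $p_l$ in a fixed box. Rescaling the auxiliary coordinates, and adding unused ones if necessary, gives (i).

At a real zero of $p_l$, smoothness implies that the variety is locally defined by some components of $p_l$ with independent gradients. By the inverse function theorem, the distance to the real zero set is at most a constant times $\|p_l\|$ near that point. The same bound then holds for $\operatorname{dist}(w,E)$. Finitely many such neighbourhoods cover the zeros in the cube. On the rest of the cube, $\|p_l\|$ is bounded away from zero and $\operatorname{dist}(w,E)\le1$. This proves (ii). □

**Theorem 4.2.** *For $F:[0,1]^n\to\mathbb R$, the following are equivalent.*

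*(a) $F$ is represented by a model satisfying (A1)–(A5).*

*(b) $F$ is represented by a mean model.*

*(c) $F$ is lower semicontinuous, semialgebraic and piecewise Lipschitz.*

*Proof.* Clearly (b) implies (a). If (a) holds, Theorem 3.2 gives the first two properties in (c). The third follows from Lemma 2.2 and Lemma 4.1 with $\Theta=cx+\Phi$.

Assume (c). Then $F$ is bounded, and we may suppose $0\le F\le1$. Let $P_k$ be the closures of the cells, and let $F_k$ be the continuous extension to $P_k$ of the restriction of $F$ to its cell. By lower semicontinuity, $F\le F_k$ on $P_k$. Hence

$$F(w)=\min\{F_k(w)\mid w\in P_k\}.$$

The graph $E_k$ of $F_k$ is compact and semialgebraic. If $K_0$ is a common Lipschitz constant, then

$$t+(K_0+1)\operatorname{dist}\big((w,t),E_k\big)\ge F_k(w),\qquad w\in P_k,\ t\in[0,1].$$

Apply Lemma 4.3 to each $E_k$, obtaining maps $p_{kl}(w,t,u)$. We may assume that they all have the same numbers of variables and components. For a sufficiently large integer $K$, parts (i) and (ii) give

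$$F_k(w)=\min_l\ \min_{t,u}\ \big\{t+K\|p_{kl}(w,t,u)\|\big\},\qquad w\in P_k, \tag{4.4}$$

where $(t,u)$ ranges over a unit cube.

Introduce further first-stage variables $s_{kl}\in[0,1]$, and put

$$H(w,t,u,s):=t+K\Big\|\sum_{k,l}s_{kl}\,p_{kl}(w,t,u)\Big\| .$$

This function is non-negative and is a maximum of rational polynomials. By Lemma 4.2, it is the objective of a mean model once a constant has been subtracted.

Let $U$ be the set of points for which, for some pair $(k,l)$, the vector $s$ is the unit vector with index $(k,l)$ and $w\in P_k$. This is a finite union of rational polytopes. By distributivity, it is described by clauses that do not involve $\xi$. Using Lemma 3.1, add a second-stage cost of one outside $U$.

Points outside $U$ now cost at least $1\ge F(w)$. By (4.4), the cheapest point of $U$ over $w$ costs exactly $F(w)$. This proves (b). □

Recall that $\exists\mathbb R$ is the class of problems reducible in polynomial time to the real solvability of polynomial systems. It contains NP and is not known to equal it.

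**Corollary 4.1.** *The following statements hold for mean models.*

*(a) Every real algebraic number is an optimal value. Every non-empty compact semialgebraic subset of a unit cube is the projection of a set of optimal solutions.*

*(b) Deciding whether $\varphi(\mathcal A)$ is at most a given rational number is $\exists\mathbb R$-hard.*

*(c) The epigraph of $f$ need not have any mixed-integer convex formulation.*

*Proof.* For (a), apply Theorem 4.2 to a constant function and to a distance function.

It is $\exists\mathbb R$-complete to decide whether equations of the forms $x_i=1$, $x_i+x_j=x_k$ and $x_ix_j=1$ have a common solution in $[\frac12,2]^n$ [1]. Rescale these to quadratic equations $p_i=0$ on the unit cube, and apply Lemma 4.2 to the polynomials $\pm p_i$. This proves (b).

For (c), apply Lemma 4.2 to $-x^2$ on $[0,1]$. No midpoint of two distinct points of the graph lies in the epigraph. A set with infinitely many points of this kind has no mixed-integer convex formulation, by the midpoint lemma of Lubin, Vielma and Zadik [15]. □

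*Remark 4.1.* With a list of rational scenarios, the decision problem in (b) is a mixed-integer linear feasibility problem and belongs to NP. Part (c) shows that exact formulations of the kind obtained in [24] for simple integer recourse cannot exist for general integer recourse.

## 5 Conclusions

We have examined minimax stochastic programs with mixed-integer recourse without assuming a finite support. All results concern rational data, deterministic second-stage costs, complete recourse, and regular polynomial moment conditions on a polytope.

On a bounded first-stage set, the restriction to finitely many scenarios is justified despite the discontinuity of the recourse cost (Theorem 2.1). Its efficiency depends on the technology matrix. If that matrix is random, doubly exponentially many scenarios may be needed (Theorem 3.1). On an unbounded first-stage set, the restriction may then fail to converge, and no other algorithm can take its place (Theorem 3.3). If the matrix is fixed, finite optimal values are computable and are approximated at a linear rate, whether or not the first-stage set is bounded (Theorem 4.1).

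In both cases we have characterized the representable objective functions (Theorems 3.2 and 4.2). Mean conditions alone already give the full class, so higher moments add no expressive power. Even with a fixed technology matrix, the minimax problem contains polynomial optimization over a cube (Lemma 4.2), although each of its restrictions to finitely many scenarios is a mixed-integer linear program.
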